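# Partner Replacement with Side Payments as a Source of Local Circles in Strategic Classification

Claude

*Autonomous unpublished manuscript*

*Abstract*— **In the collaboration mechanism of Jin, Huang and Liu, each agent facing a classifier may take up to $D$ collaborators, whose attributes count toward its own feature with weight $\alpha$. All $D$-regular networks give the same efforts and utilities, so the model does not explain why collaborators should form closed groups. We ask which networks survive when two agents may drop collaborators in order to work together, and may share the gain. We consider $n>D+1$ participants with equal effort costs and low endowments. We assume $\alpha\le 1/(D+8)$, or $\alpha\le 1/(D+1)$ if $D$ is sufficiently large. A network is then stable if and only if it is a disjoint union of $(D+1)$-cliques. When $D+1$ divides $n$, random profitable replacements reach such a network almost surely from every starting point. The main step is a theorem on Katz centrality with negative weights: in the same range of $\alpha$, every connected non-complete $D$-regular graph has two vertices that can lower their total score by replacing neighbors. This theorem fails at $\alpha=1/(D-2)$ for every even $D\ge6$.**

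## I. INTRODUCTION

In strategic classification, agents change their features at a cost in order to obtain a favorable decision [1]. Several models let one agent's behavior affect the others, through a fixed graph or an externality term [2], [3]. Jin, Huang and Liu [4] let the agents choose the graph. Their decision maker fixes a connection strength $\alpha$ and a limit $D$ on the number of collaborators. Participants then form links and exert honest effort.

Under the tie-breaking rule of [4], every $D$-regular graph on the participants is an equilibrium network. Disjoint unions of cliques are among them, and [4] compares these "local circles" to research groups and project teams. But an expander or a bipartite graph gives each agent exactly the same utility. Does anything in the model favor the circles?

We show that the freedom to replace a collaborator does. The equilibrium notion of [4] changes one link at a time, so an agent with $D$ collaborators cannot exchange one for another. Suppose instead that two unlinked agents $i$ and $j$ may each drop a collaborator and link to each other. If $j$ drops an agent who still works with $i$, that agent must exert more effort to pass, and $i$ collects the spillover. Agent $i$ can then pay $j$ for taking part. In a union of cliques this opportunity is absent, because unlinked agents have no common collaborator.

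For small $\alpha$ this is a leading-order calculation. When $\alpha D$ is close to 1, the reactions of the other agents are of the same order as the spillover, and they can cancel almost all of it. Most of our work goes into this case.

The solution concept is assembled from familiar parts. Pairwise stability is due to Jackson and Wolinsky [5], and its version with transfers is studied in [6]. Simultaneous deletion and formation of links by a pair appears in [7], and is combined with degree quotas and payments in [8], [9]. Cliques are also known to arise in other models. Examples are the co-author model of [5], the information clubs of Pin [10], and the theory of Sadler and Golub [11]. The last of these derives ordered cliques from rankings of agents as partners, with actions held fixed while a link is evaluated. No such ranking separates the regular networks here, since all agents have the same attribute in all of them. The selection comes from the way efforts adjust after a deviation.

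For a fixed set of participants with equal costs and low endowments, and for $\alpha\le1/(D+8)$ (or $\alpha\le 1/(D+1)$ with $D$ large), we prove the following.

1) With more than $D+1$ participants, the stable networks are exactly the disjoint unions of $(D+1)$-cliques (Theorem 3.2).
2) If such a union exists, one can be reached from any network by profitable replacements (Theorem 3.3). This is an analogue, with externalities, of the theorem of Roth and Vande Vate on paths to stability [12].
3) A property of generalized Katz centrality characterizes complete graphs among connected regular graphs (Theorem 3.4). The monotonicity results of [4, Thm. 3.4] and, for positive weights, of [13], [14] concern the addition of one edge. Ours concerns a change that preserves the degrees of both endpoints, so that the direct effects cancel.

## II. PROBLEM FORMULATION

### A. The Collaboration Game

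We use the scalar form of the second-stage game of [4], with a fixed set of $n$ participants, a limit $D\ge2$ and a strength $0<\alpha<1/D$. A **network** $G$ is a simple graph on the participants with maximum degree at most $D$. We write $A$ for its 0–1 adjacency matrix, $\mathscr N_i$ for the collaborators of $i$, and $d_i=|\mathscr N_i|$. Agent $i$ has a **vacancy** if $d_i<D$.

Agent $i$ has endowment $\bar x_i\ge0$ and chooses a post-response attribute $y_i\ge\bar x_i$. Given the threshold $\tau>0$, its utility is
$$
\mathbf 1\Big\{y_i+\alpha\sum_{j\in\mathscr N_i}y_j\ge\tau\Big\}-\bar c_i\,(y_i-\bar x_i).
$$

*Assumption 1:* For every $i$, we have $\bar c_i=\bar c\in(0,1/\tau)$ and $\bar x_i\le(1-\alpha D)\tau$.

The endowment condition is the one in [4, Sec. III-D]. As in that section, we impose no tie-breaking rule, and hence no floor on effort.

Since $\bar c\tau<1$, passing is always worthwhile. The best response is therefore $y_i=\max\{\bar x_i,\tau-\alpha\sum_{j\in\mathscr N_i}y_j\}$, of the linear type studied in [15]. It is a contraction, so each network has a unique effort equilibrium. The map $\mathbf r\mapsto\mathbf 1-\alpha A\mathbf r$ preserves $[1-\alpha D,1]^n$. Hence the **score vector**
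$$
\mathbf r(G):=(I+\alpha A)^{-1}\mathbf 1 \tag{1}
$$
lies in this cube, and the equilibrium is $\mathbf y=\tau\mathbf r(G)$. Agent $i$ receives $1-\bar c(\tau r_i-\bar x_i)$ and so prefers a lower score. In a $D$-regular network every score is $1/(1+\alpha D)$.

*Assumption 2:* Either $\alpha\le 1/(D+8)$, or $\alpha\le1/(D+1)$ and $D\ge D_0$.

Here $D_0\ge4$ is an absolute constant supplied by Appendix C.

### B. Replacement and Side Payments

*Definition 1:* In a **deviation** by a set $S$ of one or two agents, the members delete any of their own links and, if they are two unlinked agents, may link to each other. The result $G'$ must be a network. The deviation **blocks** $G$ if
$$
\sum_{i\in S}r_i(G')<\sum_{i\in S}r_i(G).
$$
A network is **stable** if no deviation blocks it.

Because costs are equal, a pair blocks exactly when some payment between its members leaves both strictly better off at the new effort equilibrium. Payments accompany deviations only. There are no standing transfers along existing links.

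*Definition 2:* A **replacement** is a deviation in which two unlinked agents link and each deletes at most one link. A **clique partition** is a network whose components are all copies of $K_{D+1}$.

## III. STABLE NETWORK ANALYSIS

This section states the results. The proofs are in the Appendix.

### A. Networks with a Vacancy

*Lemma 3.1:* Let $\alpha\le1/(D+1)$.

1) If $G$ is not $D$-regular, every agent with the largest score has a vacancy.
2) If $i$ and $j$ are unlinked and both have vacancies, adding $ij$ blocks $G$.
3) If $i$ and $j$ are unlinked, $j$ has a vacancy, and $k\in\mathscr N_i$ satisfies $r_k\le r_j$, then deleting $ik$ and adding $ij$ blocks $G$.

Thus, in a network that is not $D$-regular, the agent with the highest attribute has room for another collaborator. It can form a blocking pair with anyone to whom it is not yet linked.

### B. Stable Networks and Paths to Them

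*Theorem 3.2:* Let Assumptions 1 and 2 hold. If $n\le D+1$, the complete graph is the only stable network. If $n>D+1$, the following are equivalent:

1) $G$ is stable;
2) no replacement blocks $G$;
3) $G$ is a clique partition.

In particular, for $n>D+1$ a stable network exists if and only if $D+1$ divides $n$. The decision maker limits only the number of collaborators, yet stability forces closed teams of one size. The next result shows that the agents can find these teams without central coordination.

*Theorem 3.3:* Let Assumptions 1 and 2 hold, and let $D+1$ divide $n$. From every network, a finite sequence of blocking replacements leads to a clique partition. Consequently, a Markov chain on networks is almost surely absorbed at a clique partition if it moves only by blocking deviations and gives each blocking replacement positive probability.

### C. Two Examples

*Example 1 (Side payments matter):* Let $D=2$ and let $G$ be the 5-cycle. Without payments, a deviation must help one member and hurt none.

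A member left with at most one link has score at least $1-\alpha>1/(1+2\alpha)$. So we need only consider two unlinked agents who link and drop one collaborator each. If they end up on a cycle, their scores do not change. Otherwise the new network is a five-vertex path with one of them in the middle. That agent is at even distance from both ends, so its score rises, by (3) below and the power series for $R$. Hence the 5-cycle is stable when payments are forbidden.

*Example 2 (Near cancellation):* Let $D\ge6$ be even and let $G$ be the complement of a perfect matching on $D+2$ vertices. Put $\lambda=1/\alpha$. Suppose that unlinked agents $i,j$ link and drop $k,l$ respectively, and let $F$ be the adjacency matrix of the complement of $G'$. Then
$$
\mathbf r(G')=\frac{\lambda\mathbf w}{\lambda-1+\mathbf 1^T\mathbf w},\qquad \mathbf w=\Big(I-\frac{F}{\lambda-1}\Big)^{-1}\mathbf 1 .
$$
Apart from isolated edges, the complement consists of two three-vertex paths if $k,l$ are linked, one four-vertex path if they are distinct and unlinked, and a three-leaf star if $k=l$. Solving on these components gives $r_i(G')=r_j(G')=\lambda/(\lambda+D+g)$, where in the three cases
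$$
g=\frac{\lambda-D+2}{\lambda(\lambda-2)},\qquad \frac{\lambda-D}{(\lambda-1)(\lambda-2)},\qquad -\frac{2(D-2)}{\lambda(\lambda-2)} .
$$
The pair gains exactly when $g>0$. The best value of $g$ is of order $\alpha$ when $\alpha D$ is small, but only of order $\alpha/D$ when $\lambda=D+O(1)$.

### D. Cliques from a Centrality Perspective

The score (1) is a Katz centrality with negative edge weights. It is constant on regular graphs, but its response to a replacement detects whether the graph is complete. The following result is the core of Theorem 3.2.

*Theorem 3.4:* Let Assumption 2 hold, and let $G\neq K_{D+1}$ be a connected $D$-regular graph. Then $G$ contains a path $k,i,l,j$ on four distinct vertices, with $i$ and $j$ non-adjacent, such that $G'=G-ik-jl+ij$ satisfies
$$
r_i(G')+r_j(G')<\frac{2}{1+\alpha D}.
$$

The proof takes the vertex with the largest diagonal entry of $(I+\alpha A)^{-1}$ and the neighbor that reacts most strongly to it. It then averages over the replacements around that edge.

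The formulas of Example 2 remain valid at $\lambda=D-2$, outside the range of the game, and there no $g$ is positive. So $D+8$ cannot be replaced by $D-2$ in Theorem 3.4. The bound on $1/\alpha$ is therefore optimal up to an additive constant.

We have not settled the values $\alpha<1/D$ that Assumption 2 omits. Unequal costs, high endowments and the speed of convergence in Theorem 3.3 also remain open.

## APPENDIX

### A. Preliminaries

Set
$$
\lambda=\frac1\alpha,\quad \varepsilon=\lambda-D,\quad \beta=\frac D\lambda,\quad \mu=\frac{D}{\lambda+D},\quad K=\frac{D\lambda}{\lambda^2-D^2}=\frac{\lambda\mu}{\varepsilon}.
$$
Throughout, $\varepsilon\ge1$. Note that $\beta-\mu=\beta\mu$, that $1-2\mu=\varepsilon/(\lambda+D)$, and that $K<\lambda/(2\varepsilon)$.

For a network $G$ define
$$
R=(\lambda I+A)^{-1},\qquad C=ARA,\qquad Z=A-C .
$$
Primes mark the same objects for $G'$, and $e_v$ is a standard basis vector. The eigenvalues of $R$ lie in $[1/(\lambda+D),1/\varepsilon]$. The matrices are symmetric and commute, and
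$$
\lambda^2R=\lambda I-Z,\qquad ZA=\lambda C,\qquad \xi^TC\xi\ge\frac{\|A\xi\|^2}{\lambda+D}\quad\text{for all }\xi. \tag{2}
$$
In particular $C$ is positive semidefinite. If $\mathbf d$ is the degree vector and $d\ge0$ is any number, then
$$
\mathbf r=\frac{\lambda}{\lambda+d}(\mathbf 1+\delta),\qquad \delta=R(d\mathbf 1-\mathbf d), \tag{3}
$$
as one checks by multiplying by $\lambda I+A$. By Cauchy–Schwarz, for $\phi\ne0$,
$$
\xi^TR\xi\ge\frac{(\xi^T\phi)^2}{\phi^T(\lambda I+A)\phi}. \tag{4}
$$

*Lemma A.1:* In any network:

1) $C_{uv}\le d_uK/D$ and $|C_{uv}|\le K$ for all $u,v$.
2) If $u\ne v$ and $z=R(e_u+e_v)$, then $z_u>0$, and $z_u>z_w$ for all $w\notin\{u,v\}$.

*Proof:* We have $C=\sum_{t\ge0}(-1)^tA^{t+2}/\lambda^{t+1}$ and $(A^{t+2})_{uv}\le d_uD^t$. Discarding the odd terms gives the first bound. Positive semidefiniteness then gives the second.

By (2), $\lambda^2z_u\ge\lambda-1-K>0$. Using $\xi^TC\phi\ge-\frac14(\xi-\phi)^TC(\xi-\phi)$, we also get
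$$
\lambda^2(z_u-z_w)\ge\lambda-1+(e_u+e_v)^TC(e_u-e_w)\ge\lambda-1-K>0. \qquad\blacksquare
$$

*Proof of Lemma 3.1:* For 1), take $d=D$ in (3), so that $\delta\ne0$. If $v$ maximizes $|\delta_v|$, then
$$
|\lambda\delta_v-(D-d_v)|\le D|\delta_v|<\lambda|\delta_v| .
$$
This forces $\delta_v>0$ and $d_v<D$. Hence the maximizers of $\delta$ are those of $|\delta|$, and they have vacancies.

For the other parts, use $\mathbf r-\mathbf r'=R'(A'-A)\mathbf r$ and put $z=R'(e_i+e_j)$. The total score of $i$ and $j$ falls by $z^T(A'-A)\mathbf r$. This equals $z_ir_j+z_jr_i$ in 2), and $z_i(r_j-r_k)+r_i(z_j-z_k)$ in 3). Both are positive by Lemma A.1 applied to $G'$. ∎

### B. A Criterion for a Blocking Replacement

Let $G$ be $D$-regular and let $\kappa=\max_vC_{vv}$. By (2) and Lemma A.1,
$$
\mu\le C_{vv}\le\kappa\le K,\qquad |C_{uv}|\le\kappa .
$$
Take a path $k,i,l,j$ on distinct vertices with $i,j$ non-adjacent, and let $G'=G-ik-jl+ij$. Put
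$$
p=e_i+e_j,\quad q=e_k+e_l,\qquad W=p^TZq,\quad X=-p^TZp,\quad Y=-q^TZq .
$$
Then $X=p^TCp\in[0,4\kappa]$ and $Y=q^TCq-2A_{kl}\in[-2,4\kappa]$. By (3), the replacement blocks if and only if $p^TR'q<0$. The next lemma gives a sufficient condition in terms of $G$ alone.

*Lemma A.2:* The replacement blocks if
$$
W>2+\frac{X+Y+\rho}{\lambda}.
$$
For $\varepsilon\ge8$ one may take $\rho=\frac5{32}+\frac54\kappa$. For every $\varepsilon\ge1$ one may take $\rho=M(1+\kappa)^2/\lambda$, where $M$ is an absolute constant.

*Proof:* Let $\delta=R'q$ and write
$$
\delta_i=s+f,\quad\delta_j=s-f,\quad\delta_k=t+g,\quad\delta_l=t-g.
$$
We must show $s<0$. With $\bar p=e_i-e_j$, $\bar q=e_k-e_l$ and $\eta=(f+g)\bar p+f\bar q$,
$$
(\lambda I+A)\delta=q+(A-A')\delta=(t-s)p+(1+s)q+\eta .
$$
Define $E_p=p^TR\eta$, $E_q=q^TR\eta$ and
$$
a=p^TRp=\frac{2\lambda+X}{\lambda^2},\quad b=q^TRq=\frac{2\lambda+Y}{\lambda^2},\quad w=-p^TRq=\frac W{\lambda^2}.
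$$
Here $0<a,b\le2/\varepsilon$, and the hypothesis gives $w>0$. Multiplying by $p^TR$ and by $q^TR$ yields
$$
2s=(t-s)a-(1+s)w+E_p,\qquad 2t=-(t-s)w+(1+s)b+E_q .
$$
Eliminating $t$,
$$
\big[(2+w)^2+a(2-b)\big]s=a(b+E_q)-(2+w)(w-E_p).
$$
The bracket is positive, so $s<0$ whenever $w>|E_p|+\frac a2(b+|E_q|)$. Since
$$
\frac{\lambda^2ab}2=2+\frac{X+Y}\lambda+\frac{XY}{2\lambda^2},
$$
it suffices to prove
$$
\frac{8\kappa^2}{\lambda^2}+\lambda^2|E_p|+\frac{\lambda^2|E_q|}{\varepsilon}\le\frac\rho\lambda. \tag{5}
$$

Let $\kappa'=\max_vC'_{vv}$. By (2), $2\lambda^2f=A_{jk}-1+\bar p^TC'q$ and $2\lambda^2g=C'_{kk}-C'_{ll}$. Hence
$$
|f|\le\frac{1+4\kappa'}{2\lambda^2},\qquad|g|\le\frac{\kappa'}{2\lambda^2}.
$$
Likewise $|p^TZ\bar p|,|q^TZ\bar q|\le\kappa$ and $|p^TZ\bar q|,|q^TZ\bar p|\le1+4\kappa$. As $\eta$ is orthogonal to $p$ and $q$,
$$
\lambda^2|E_p|\le(|f|+|g|)\kappa+|f|(1+4\kappa),\qquad \lambda^2|E_q|\le(|f|+|g|)(1+4\kappa)+|f|\kappa .
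$$

Suppose $\varepsilon\ge8$. We have $\kappa,\kappa'\le K$ and $1+4K\le2\lambda/\varepsilon$. These give $|f|\le1/(\varepsilon\lambda)$, $|g|\le1/(4\varepsilon\lambda)$ and $8\kappa^2/\lambda^2\le4\kappa/(\varepsilon\lambda)$. The left side of (5) is therefore at most
$$
\frac1{\varepsilon\lambda}\Big[4\kappa+1+\frac{21}4\kappa+\frac18\Big(\frac54+6\kappa\Big)\Big]\le\frac{5/4+10\kappa}{8\lambda},
$$
which gives the first value of $\rho$.

For general $\varepsilon\ge1$, every entry of $R$ and $R'$ has absolute value at most $(\lambda+K)/\lambda^2\le3/(2\lambda)$. Also $R'-R=R'(A-A')R$, and $A-A'$ has six nonzero entries, each $\pm1$. Since $C_{vv}=\lambda^2R_{vv}-\lambda$, it follows that $\kappa'\le\kappa+14$. Thus $|f|,|g|=O((1+\kappa)/\lambda^2)$, and the left side of (5) is $O((1+\kappa)^2/\lambda^2)$. ∎

### C. Proof of Theorem 3.4

Suppose first that $D\in\{2,3\}$, so that $\varepsilon\ge8$. Since $G$ is connected and not complete, it has a path of the required form, and any such path works. Indeed, $k$ and $l$ have degree $D-1$ in $G'$, so (2) and Lemma A.1 give
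$$
\lambda^2p^TR'q=-1-A_{jk}+p^TC'q\le-1+\frac{4(D-1)\lambda}{\lambda^2-D^2}<0 .
$$
From now on $D\ge4$.

*Step 1: choosing an edge.* Choose $i$ with $C_{ii}=\kappa$, and then $l\in\mathscr N_i$ maximizing $Z_{il}$. Since $\sum_{k\in\mathscr N_i}Z_{ik}=\lambda\kappa$ by (2),
$$
\kappa\le\beta Z_{il}. \tag{6}
$$
The sets $S_i=\mathscr N_i\setminus(\mathscr N_l\cup\{l\})$ and $S_l=\mathscr N_l\setminus(\mathscr N_i\cup\{i\})$ have a common size $m\le D-1$. Put
$$
\xi=e_i-e_l,\qquad \zeta=\mathbf 1_{S_i}-\mathbf 1_{S_l}=(A+I)\xi .
$$

We claim that $m\ge1$. Otherwise $A\xi=-\xi$, so $R_{ii}-R_{il}=1/(\lambda-1)$. As $l$ minimizes $R_{ik}$ over $k\in\mathscr N_i$, we have $1\ge\lambda R_{ii}+DR_{il}$. Therefore
$$
R_{ii}\le\frac{\lambda+D-1}{(\lambda-1)(\lambda+D)} .
$$
On the other hand, $\mathscr N_i$ is not a clique, because $G$ is connected and is not $K_{D+1}$. So $\phi=e_i-Ae_i/(\lambda+D-1)$ satisfies
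$$
\phi^T(\lambda I+A)\phi<\lambda-\frac D{\lambda+D-1}=\frac{(\lambda-1)(\lambda+D)}{\lambda+D-1}.
$$
Applying (4) to $e_i$ and $\phi$ gives a contradiction.

Now choose a replacement at random. Let $(u,v)$ be $(i,l)$ or $(l,i)$ with equal probability. Choose $j\in S_v$ and $k\in\mathscr N_u\setminus\{v\}$ uniformly and independently. Use the path $k,u,v,j$, so that $p=e_u+e_j$ and $q=e_k+e_v$. By Lemma A.2, it suffices to show that
$$
\Phi:=(D-1)\,\mathbb E\Big[W-2-\frac{X+Y}\lambda\Big]>\beta\rho . \tag{7}
$$

*Step 2: the key inequality.* Define
$$
Q=\mathbb E\big[p^TC(e_u-e_v)\big],\qquad\Delta=\tfrac12\xi^TC\xi,\qquad L=\lambda+m-1 .
$$
Then $Q=\Delta-\zeta^TC\xi/(2m)$. From $(\lambda I+A)C=A^2$ we get
$$
\zeta^TC\xi=\|A\xi\|^2-2(\lambda-1)\Delta=2m+2-2(\lambda-1)\Delta .
$$
Hence
$$
mQ=L\Delta-m-1. \tag{8}
$$

Apply (4) with $\phi=\xi-\zeta/L$. We have $\xi^T\phi=2$, $\xi^TA\xi=-2$, $\xi^TA\zeta=2m$ and $\zeta^TA\zeta\le2m(m-1)$. Thus $\phi^T(\lambda I+A)\phi\le2(\lambda-\nu)$, where $\nu=1+m/L$. By (2),
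$$
\Delta=\frac{\lambda^2}2\xi^TR\xi-\lambda-1\ge\frac{\lambda^2}{\lambda-\nu}-\lambda-1=\frac mL+\frac{\nu^2}{\lambda-\nu}\ge\frac mL+\frac{1+2m/L}{\lambda-1}.
$$
Substituting in (8),
$$
Q\ge\frac3{\lambda-1}. \tag{9}
$$

*Step 3: $Q$ controls $\kappa$.* Since $m\le D-1$, we have $m/L\le\mu$. By (9), we also have $(m+1)/L\le D/(\lambda+D-2)\le\mu(1+Q)$. So (8) gives
$$
\Delta\le\mu(1+2Q).
$$
Let $\omega=\kappa-\mu\ge0$ and $\gamma=\frac12(C_{ii}+C_{ll})\ge\mu+\omega/2$. Then $C_{il}=\gamma-\Delta$, and
$$
Z_{il}=1+\Delta-\gamma\le1+2\mu Q-\omega/2 .
$$
Inserting this in (6) and using $\beta-\mu=\beta\mu$ gives $(1+\beta/2)\omega\le\beta\mu(1+2Q)$. Consequently
$$
\omega\le\tfrac23\mu(1+2Q),\qquad\kappa\le1+Q. \tag{10}
$$

*Step 4: averaging.* Fix $u,v,j$. By (2), $\sum_{k\in\mathscr N_u}p^TZe_k=\lambda p^TCe_u$. Also $p^TZe_v=2-p^TCe_v$. Therefore
$$
\sum_{k\in\mathscr N_u\setminus\{v\}}(W-2)=(\varepsilon+2)\,p^TCe_u+(D-2)\,p^TC(e_u-e_v)-2 .
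$$
Now $p^TCe_u=\frac12(X+C_{uu}-C_{jj})$. This is at least $X/2$ when $u=i$, and at least $(X-\omega)/2$ when $u=l$. Hence
$$
(D-1)\,\mathbb E[W-2]\ge(\varepsilon+2)\Big(\frac{\mathbb EX}2-\frac\omega4\Big)+(D-2)Q-2 .
$$

Next, $Y=C_{kk}+C_{vv}-2Z_{kv}$ and
$$
\sum_{k\in\mathscr N_u\setminus\{v\}}Z_{kv}=\lambda C_{il}+C_{vv}\ge\lambda C_{il}.
$$
With Step 3, this gives
$$
\frac{D-1}\lambda\,\mathbb EY\le\beta(\kappa+\gamma)+2(\Delta-\gamma)\le2\beta\mu+4\mu Q+\Big(\frac{3\beta}2-1\Big)\omega .
$$

Finally, $u$ and $j$ have a common neighbor, so (2) gives $X\ge2(D+1)/(\lambda+D)$. Writing $h=\varepsilon\mu=D(1-2\mu)$, we obtain
$$
\Big(\frac{\varepsilon+2}2-\beta\Big)\mathbb EX\ge h+(1-2\mu)+2(1-\beta)\mu=h+1-2\beta\mu .
$$
Together these three estimates yield
$$
\Phi\ge h-1-4\beta\mu+(D-2-4\mu)Q-\Big(\frac{\varepsilon-2}4+\frac{3\beta}2\Big)\omega . \tag{11}
$$

*Step 5: the case $\varepsilon\ge8$.* Take $\rho=\frac5{32}+\frac54(\mu+\omega)$. After subtracting $\beta\rho$ from (11), the coefficient of $-\omega$ is at most $(\varepsilon+9\beta)/4$. By (10),
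$$
\Phi-\beta\rho\ge\frac56h-1-\frac{27}4\beta\mu-\frac5{32}\beta+BQ, \tag{12}
$$
where
$$
B=D-2-4\mu-\frac h3-3\beta\mu=\frac{2D}3-2-\mu\Big(4+3\beta-\frac{2D}3\Big).
$$
Since $D\ge4$ and $\varepsilon\ge8$, we have $\beta\le D/12$ and $\mu\le D/16$. The last parenthesis is thus at most $7/3$, and $B\ge(D-4)/2$. By (9) and $1/\lambda\le(1-\beta)/8$,
$$
BQ\ge\frac{3(D-4)}{2\lambda}\ge\max\Big\{0,\frac{9\beta-3}4\Big\}.
$$
Also $h\ge8\mu$, and $h\ge2$ because $1/h=1/D+2/\varepsilon$.

If $\beta\le1/3$, then $\mu\le1/4$, and the right side of (12) is at least
$$
\frac53-1-\frac9{16}-\frac5{96}=\frac5{96}.
$$
If $\beta\ge1/3$, use $h\ge8\mu$, $\beta\mu=\beta-\mu$ and $\mu=\beta/(1+\beta)$. The right side of (12) is then at least
$$
\frac{161}{12}\cdot\frac{\beta}{1+\beta}-\frac{149}{32}\beta-\frac74 .
$$
This function is concave, with values $5/96$ at $\beta=1/3$ and $29/96$ at $\beta=1$. So (7) holds.

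*Step 6: the case $1\le\varepsilon<8$.* All implied constants below are absolute. Take $\rho=M(1+\kappa)^2/\lambda$. Since $\kappa\le\min\{1+Q,\lambda/2\}$, we have $\rho=O(Q+1/D)$. Moreover $\beta=1-O(1/D)$ and $\mu=\frac12-O(1/D)$. By (9)–(11), for large $D$,
$$
\Phi-\beta\rho\ge\frac\varepsilon2-3-\frac{\varepsilon+4}{12}+(D-O(1))Q-O(1/D)\ge\frac{5\varepsilon-4}{12}-O(1/D).
$$
This is positive once $D$ is at least some absolute constant $D_0$, so (7) holds here too. ∎

### D. Proof of Theorem 3.2

*Other networks are blocked.* If $n\le D+1$, any two unlinked agents have vacancies, and part 2) of Lemma 3.1 applies.

Let $n>D+1$. If $G$ is not $D$-regular, take an agent $j$ with the largest score. It has a vacancy, and some other agent $i$ is unlinked to it. Part 2) of Lemma 3.1 gives a blocking replacement if $i$ has a vacancy, and part 3) gives one otherwise. If $G$ is $D$-regular but not a clique partition, apply Theorem 3.4 to a non-complete component.

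*Cliques are stable.* Let $G$ be a clique partition, or $K_n$ with $n\le D+1$, and let $d$ be its common degree. Consider a deviation by $S$. By (3), we must show $\sum_{u\in S}\delta_u\ge0$, where $(\lambda I+A')\delta=d\mathbf 1-\mathbf d'$.

The agents outside $S$ still induce a disjoint union of cliques, with adjacency matrix $A_0$. Let $T=(\lambda I+A_0)^{-1}$. Its block on a clique of size $t$ is
$$
\frac1{\lambda-1}\Big(I-\frac{\mathbf 1\mathbf 1^T}{\lambda+t-1}\Big).
$$
So $T$ has nonpositive off-diagonal entries, and $0\prec T\preceq I/(\lambda-1)$.

For $u\in S$, let $a_u$ and $f_u$ be the indicator vectors of the collaborators outside $S$ that $u$ keeps and drops, respectively. Write $|f_u|$ for the number dropped. Eliminating the outside agents gives $P\delta_S=b$, where
$$
P_{uv}=\lambda\mathbf 1_{\{u=v\}}+A'_{uv}-a_u^TTa_v,\qquad b_u=d-d'_u-a_u^TT\sum_{v\in S}f_v .
$$
The Schur complement $P$ is positive definite. Also $a_u^TTf_u\le0$, because the two supports are disjoint. If $S=\{u\}$, then $b_u\ge0$ and we are done.

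Let $S=\{i,j\}$. Then
$$
\delta_i+\delta_j=\frac{\pi_ib_i+\pi_jb_j}{\det P},\qquad\pi_i=P_{jj}-P_{ij},\quad\pi_j=P_{ii}-P_{ij}.
$$
We have $|a_u^TTa_v|\le D/(\lambda-1)\le1$, and Assumption 2 gives $\lambda\ge4$. Thus $\pi_i,\pi_j\ge\lambda-3\ge1$ and $|\pi_i-\pi_j|\le1$. In particular, each is at most twice the other.

If $i$ and $j$ lie in different cliques, then $a_i^TTf_j=a_j^TTf_i=0$ and $d=D\ge d'_u$. Hence $b\ge0$.

If they lie in the same clique, no link is added, so $d-d'_u\ge|f_u|$. Also $a_i^TTf_j\le|f_j|/(\lambda-1)\le|f_j|/2$, and symmetrically. Therefore
$$
\pi_ib_i+\pi_jb_j\ge\big(\pi_i-\tfrac12\pi_j\big)|f_i|+\big(\pi_j-\tfrac12\pi_i\big)|f_j|\ge0. \qquad\blacksquare
$$

### E. Proof of Theorem 3.3

The argument moves vacancies along edges, a device also used to sample regular graphs [16]. Here every move must block.

We first show that a single missing edge can be moved anywhere within its component. Let $G_0$ be $D$-regular and let $u,v,w$ be a path in it. In $G_0-uv$ we have $r_u>r_w$, by (3) and Lemma A.1. By part 3) of Lemma 3.1, the passage from $G_0-uv$ to $G_0-vw$ is a blocking replacement. Repeating this, we can pass from $G_0-e$ to $G_0-e'$ for any two edges $e,e'$ in one component of $G_0$.

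Now suppose that $G$ is not a clique partition. It suffices to reach a network with more $K_{D+1}$ components. Fix a clique partition $H$ containing all such components of $G$. None of the moves below touches them.

If $G$ is $D$-regular, first apply Theorem 3.4 to a non-complete component. We may thus assume that $G$ is not $D$-regular. Let $j$ have the largest score. It has a vacancy, so some edge $ij$ of $H$ is missing from $G$.

If $i$ has a link $ik\notin H$, replace it by $ij$, using part 3) of Lemma 3.1. Otherwise $i$ has a vacancy, and $G_0=G+ij$ is a network. There are three possibilities.

1) $G_0$ is not $D$-regular. Add $ij$, using part 2) of Lemma 3.1.
2) $G_0$ is $D$-regular, and the component containing $ij$ has an edge $e\notin H$. Pass from $G=G_0-ij$ to $G_0-e$ as above.
3) $G_0$ is $D$-regular, and that component has only edges of $H$. Add $ij$. The component is a connected $D$-regular subgraph of $H$, so it is a new copy of $K_{D+1}$.

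In every case except 3), the resulting network is again not $D$-regular and shares one more edge with $H$. Repeating the step, we therefore arrive at case 3) after finitely many moves. This proves the first claim.

By Theorem 3.2, clique partitions are absorbing states of the chain. The state space is finite, and from every state a clique partition is reached with positive probability. Absorption is therefore almost sure. ∎
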